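# Flows with unit path capacities in undirected networks: a constant factor approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** A one-flow is an s-t-flow that sends at most one unit along each simple path. An integral one-flow is thus a family of pairwise distinct simple s-t-paths that obeys the capacities. Martens and Skutella introduced these flows and stated an $O(\log m)$-approximation for the integral maximization problem on networks with $m$ arcs.

We prove that in undirected networks with integral edge and vertex capacities the integrality gap is at most 90. The proof yields a deterministic 90-approximation algorithm whose runtime is polynomial in input plus output size. We also show that the undirected problem is APX-hard, so a constant factor is the best one can hope for unless P = NP. If each capacity $u$ is raised to $7u+O(1+\log(1/\epsilon))$, a $(1-\epsilon)$-fraction of the fractional optimum can be routed integrally. The algorithms rest on a description of the simple paths of a given length in terms of the union of all shorter ones.

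**Keywords** Network flows · Approximation algorithms · Integrality gap · Packing problems · k shortest paths

## 1 Introduction

**Problem definition and notation** Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges, and let $s\ne t$ be two of its vertices. Every edge and every vertex other than $s$ and $t$ has a capacity $u(\cdot)$, which is a positive integer or infinite. Let $\mathcal P$ be the set of simple s-t-paths. The *undirected maximum one-flow problem* (*undirected max-1FP*) is

$$\max\ |x|:=\sum_{P\in\mathcal P}x_P\qquad\text{s.t.}\qquad \sum_{P\ni a}x_P\le u(a)\ \ \forall a\in E\cup (V\setminus\{s,t\}),\qquad 0\le x_P\le 1\ \ \forall P\in\mathcal P .$$

Feasible solutions are called *one-flows*, and $F^*$ denotes the optimal value. The *integral* problem requires $x_P\in\{0,1\}$. Since $F^*$ may be exponentially large, running times are measured in the input plus output size. For $\mathcal Q\subseteq\mathcal P$ we write $x(\mathcal Q):=\sum_{P\in\mathcal Q}x_P$.

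Ordinary flows can be rounded because two paths that meet may exchange their continuations. For one-flows such an exchange causes two problems. It may create a path that is already in use. It may also create a walk, and many different walks can collapse to the same simple path when their cycles are removed.

**Related results from the literature** One-flows were introduced for directed networks by Martens and Skutella (2009); see also Martens (2007). They give an FPTAS for the fractional problem and prove that the integral problem is APX-hard. The only earlier guarantee for arbitrary instances that we know of is the randomized $O(\log m)$-approximation stated in their Theorem 5.6. Undirected networks reduce to their setting by the usual gadgets. They obtain constant factors when all capacities are $\Omega(\log m)$, or when $F^*\ge cm$ for a constant $c>1$. We do not use these results, and we make no claims about directed networks.

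For unsplittable flows from a single source, constant congestion and a constant fraction of the demand are achievable (Dinitz et al. 1999). There, different commodities may use the same path, and removing cycles does no harm.

We use the algorithm of Lawler (1972) for the $k$ shortest simple paths. Special properties of this problem in undirected graphs were exploited by Katoh et al. (1982). Our structural results are related in spirit to the work of Suurballe and Tarjan (1984) on shortest pairs of disjoint paths, and to the use of dominators for next-to-shortest paths by Wu (2011). Random sampling followed by the resolution of conflicts is a standard rounding strategy (see Chekuri et al. 2014), and so is its derandomization by conditional expectations (Raghavan 1988).

**Contribution of this paper** Our main result is the following.

**Theorem 1.1** *For every instance of the undirected max-1FP with integral edge and vertex capacities, an integral one-flow of value at least $F^*/90$ can be computed deterministically in time polynomial in input plus output size.*

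In Sect. 2 we show that the problem is APX-hard. Its approximability is thus settled up to the value of the constant, which we have not tried to optimize.

In Sect. 3 we compute a nearly optimal fractional one-flow together with edge lengths such that all paths shorter than 1 are saturated and all longer paths are unused. It remains to round the flow on paths of length exactly 1.

Section 4 contains the two structural facts that make this possible. First, if $N$ paths are shorter than 1, then their union has only $O(N)$ vertices and edges after vertices of degree two are suppressed. Second, the part of a path of length 1 that lies outside this union can be rerouted along arbitrary shortest paths, and the result is always simple. In Sect. 5 we handle the union by sampling and the outside by ordinary flows, which proves Theorem 1.1.

In Sect. 6 we route a $(1-\epsilon)$-fraction of $F^*$ with loads at most $7u+2\lceil\ln(26/\epsilon)\rceil$. We also treat the undirected multicommodity problem in which every pair from a set of terminals is a commodity.

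## 2 A hardness result

The reduction uses a device from the proof of Theorem 3.1 of Martens and Skutella (2009): each capacity is one more than the load caused by all objects below a weight threshold.

**Theorem 2.1** *The integral undirected max-1FP is APX-hard, even if only edges have finite capacities and all edge capacities are bounded by a constant.*

*Proof* An instance of bounded 3-dimensional matching consists of disjoint sets $X_1,X_2,X_3$ of size $q$ and $r$ triples in $X_1\times X_2\times X_3$, where each element lies in at least one and at most three triples. For some constant $\gamma>0$ it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has size at most $(1-\gamma)q$ (Petrank 1994).

Take the incidence graph of triples and elements and call its edges *middle edges*. We use colors $1,2,3$, with addition modulo 3. Join $s$ to each triple by three parallel edges, one of each color. Join each element of $X_i$ to $t$ by as many parallel edges as it has triples, one of color $i$ and the others of color $i+1$.

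Middle edges have length 4. An edge of color $j$ has length $j$ if it is incident to $s$, and length $4-j$ if it is incident to $t$. Each color occurs $r$ times at $s$ and $r$ times at $t$, so the lengths $\ell(e)$ sum to $24r$.

Call an s-t-path *short*, *tight*, or *long* if its length is less than, equal to, or greater than 8. A path with $p\ge5$ edges has length at least $4p-6$. Hence the tight paths are the paths with three edges whose first and last edge have the same color, and there are $N\le 27r$ short paths. Let $u(e)$ be one plus the number of short paths through $e$.

Suppose there is a perfect matching. Give the middle edge from a triple to its element in $X_i$ color $i$ if the triple is in the matching, and color $i+1$ otherwise. Then the edge set splits into $3r$ monochromatic paths. Together with the short paths they form an integral one-flow of value $N+3r$.

Conversely, let $\mathcal Q$ be an integral one-flow of value $N+3r-\Delta$, and let $f(e)$ be the unused capacity of $e$. Computing $\sum_e u(e)\ell(e)$ in two ways gives

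$$8\Delta=\sum_{P\in\mathcal Q\text{ long}}(\ell(P)-8)+\sum_{P\notin\mathcal Q\text{ short}}(8-\ell(P))+\sum_e f(e)\ell(e).$$

Call an edge *bad* if $f(e)>0$ or if it lies on a path from one of the first two sums. Each such path contributes at least a third of its number of edges, so at most $24\Delta$ edges are bad. Every other edge lies on exactly one tight path of $\mathcal Q$ and gets the color of this path.

Call a triple or an element *good* if it has no bad edge. All but $48\Delta$ of them are good. The middle edges at a good triple have three different colors. At a good element of $X_i$, one middle edge has color $i$ and the others have color $i+1$.

For all but $480\Delta$ elements of $X_1$, all vertices within distance two in the incidence graph are good. Follow the middle edge of color 1 from such an element to a triple. The edge from this triple to $X_3$ must have color 3, and then its edge to $X_2$ must have color 2. The triples obtained in this way are therefore pairwise disjoint. So $\Delta\ge\gamma q/480$ if every matching has size at most $(1-\gamma)q$. Since $N+3r\le90q$, the claim follows. □

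## 3 Solving the fractional max-1FP

From now on we subdivide every edge by a vertex that takes over its capacity. Then $G$ is a simple graph with $n$ vertices, and only vertices have finite capacities. Let $U$ be the set of vertices with finite capacity.

Given positive edge lengths $\ell$, a path $P\in\mathcal P$ is *short* if $\ell(P)<1$ and *tight* if $\ell(P)=1$. A one-flow $x$ *fits* $\ell$ if $x_P=1$ for all short paths and $x_P=0$ whenever $\ell(P)>1$.

**Lemma 3.1** *Let $0<\eta<1/n$ be rational. In time polynomial in the input size, the encoding size of $\eta$, and $F^*$, one can compute a one-flow $x$ and numbers $y_v\ge0$, with $y_v=0$ for $v\notin U$, such that $x$ fits the lengths $\ell(vw):=(y_v+y_w)/2+\eta$ and*

$$|x|\ge(1-\eta n)F^*,\qquad \sum_{v\in U}u(v)y_v\le\sum_{P}x_P\,\ell(P).\tag{1}$$

*Proof* Note that $\ell(P)=y(P)+\eta|P|$, where $y(P):=\sum_{v\in P}y_v$ and $|P|<n$ is the number of edges of $P$. For an integer $M$ consider the linear program

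$$\min\ \sum_{v\in U}u(v)y_v+\tau\qquad\text{s.t.}\qquad \tau\ge\sum_{P\in\mathcal S}(1-\ell(P))\ \ \forall\,\mathcal S\subseteq\mathcal P,\ |\mathcal S|\le M,\qquad y\ge0 .$$

Its separation problem is solved by computing the $M$ shortest simple paths. The ellipsoid method therefore yields optimal primal and dual solutions in time polynomial in $M$ and the encoding sizes (Grötschel et al. 1988, Chap. 6).

The dual solution is a probability distribution on the sets $\mathcal S$. The numbers $x_P:=\Pr[P\in\mathcal S]$ form a one-flow, and the optimal value is $\sum_Px_P(1-\eta|P|)$. We try $M=1,2,4,\dots$ until $|x|<M$. This happens for some $M\le2F^*$.

By complementary slackness, every set in the support of the distribution maximizes $\sum_{P\in\mathcal S}(1-\ell(P))$. One of these sets has fewer than $M$ members, so it contains all short paths. Hence every maximizer consists of all short paths and some tight paths, and $x$ fits $\ell$. For every one-flow $x^*$ we get

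$$(1-\eta n)|x^*|\le\sum_Px^*_P\bigl(1-\ell(P)+y(P)\bigr)\le\tau+\sum_{v\in U}u(v)y_v\le|x| .$$

Finally, complementary slackness gives $\sum_{v\in U}u(v)y_v=\sum_Px_P\,y(P)$, which implies the second part of (1). □

## 4 The structure of tight paths

In this section $\ell$ is an arbitrary positive length function. Let $d(v)$ be the distance from $v$ to $\{s,t\}$. If an edge $vw$ has $|d(v)-d(w)|<\ell(vw)$, we subdivide it by an uncapacitated vertex at its point of largest distance from $\{s,t\}$. Afterwards $|d(v)-d(w)|=\ell(vw)$ holds for all edges. Every edge is thus *descending* in one direction and *ascending* in the other.

A *route* is a path all of whose edges are traversed in descending direction. It is *full* if it ends in $s$ or $t$. Every route extends to a full route. If $Q$ is a path from $v$ to $w$ and $\operatorname{asc}(Q)$ is the total length of its ascending edges, then

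$$\ell(Q)=d(v)-d(w)+2\operatorname{asc}(Q).\tag{2}$$

So a route from $v$ to $w$ is a shortest path, and it is strictly shorter than every path from $v$ to $w$ that is not a route. We write $P[v,w]$ for the subpath of $P$ from $v$ to $w$.

### 4.1 The union of the short paths

Let $N$ be the number of short paths, and let $H$ be the graph formed by $s$, $t$, and all short paths. Vertices not in $H$ are called *outer*. We repeatedly use that no short path contains an outer vertex.

**Lemma 4.1**

(i) *Every descending edge that leaves a vertex of $H$ belongs to $H$. In particular, $H$ is an induced subgraph.*

(ii) *The outer vertices of a tight path are consecutive on it.*

*Proof* (i) The edge leaves a vertex $v\notin\{s,t\}$, which lies on a short path $P$. Extend the edge to a full route and follow it until it next meets $P$, say in $w$. Replacing the part of $P$ between $v$ and $w$ by this route gives a simple s-t-path that contains the edge and is not longer than $P$.

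(ii) Otherwise some tight path $P$ has outer vertices $c_1,c_2$ such that the set $I$ of vertices strictly between them is nonempty and contained in $H$. Take a full route from a vertex of $I$. By (i) it stays in $H$. Let $v$ be its last vertex in $I$, and let $w$ be its next vertex on $P$.

The subpath $P[v,w]$ contains exactly one of $c_1,c_2$, so by (i) it is not a route. Replacing it by the route from $v$ to $w$ gives a short path through the other one of $c_1,c_2$, a contradiction. □

The *branch vertices* of $H$ are $s$, $t$, and the vertices of degree at least three in $H$. All other vertices have degree two in $H$. So $H$ splits into *segments*, that is, paths between branch vertices with no branch vertex inside.

**Lemma 4.2** *The graph $H$ has at most $3N$ segments and at most $2N$ branch vertices other than $s$ and $t$.*

*Proof* Perturb $\ell$ to positive lengths $\ell'$ under which all s-t-paths have different lengths and the short paths are the $N$ shortest paths $P_1,\dots,P_N$, in this order. Let $H_i$ consist of $s$, $t$, and $P_1,\dots,P_i$.

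Apply Lemma 4.1 to the lengths $\ell'/\ell'(P_i)$, after the corresponding subdivision, which does not affect the quantities being counted. It shows that $H_i$ arises from $H_{i-1}$ by adding at most one path that has only its ends in $H_{i-1}$. This adds at most two branch vertices and three segments. □

### 4.2 Rerouting a tight path

We use Menger's theorem in the following form. If no vertex other than $w$ lies on all directed paths from $w$ to $\{s,t\}$ in a digraph, then there are directed paths from $w$ to $s$ and from $w$ to $t$ that share only $w$.

A *gate* of $w$ is a vertex other than $w$ that lies on every full route from $w$. Let $w$ be outer with $d(w)<1/2$. Then $w$ has a gate, since otherwise two full routes would form a simple s-t-path of length $2d(w)<1$ through $w$. A gate of a gate is again a gate, so the gate of $w$ with the smallest value of $d$ lies in $H$. Among the gates of $w$ in $H$, let $g(w)$ be the one with the largest value of $d$.

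Let $h\le1/2$. A vertex $v$ is *$h$-active* if there is an outer vertex $w$ with $d(w)<h$ such that some route leads from $w$ to $v$ and $d(v)>d(g(w))$. The following facts are immediate.

- All outer vertices $v$ with $d(v)<h$ are $h$-active.
- All $h$-active vertices $v$ have $0<d(v)<h$.
- An $h$-active vertex is $h'$-active for $h\le h'\le1/2$.

**Lemma 4.3** *All full routes from a vertex $v$ have the same first vertex that is not $h$-active. We denote it by $z_h(v)$.*

*Proof* If $v$ is not $h$-active, then $z_h(v)=v$. Otherwise take $w$ as in the definition. Every full route from $v$ contains $g(w)$, and all its vertices before $g(w)$ are $h$-active. The claim follows by induction on $d(v)$. □

Let $P$ be a tight path that is not contained in $H$. By Lemma 4.1(i) it has an outer vertex. Let $c$ be an outer vertex of $P$ that maximizes $d$, and put $h:=d(c)$. We call $c$ the *peak* and $h$ the *height* of $P$. The peak splits $P$ into two *halves*, which we orient away from $c$. If $\alpha$ is the total length of their ascending edges, then (2) gives

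$$1=\ell(P)=2h+2\alpha .\tag{3}$$

In particular, $h\le1/2$. The next lemma is the central step.

**Lemma 4.4** *If a vertex $v$ of $P$ is $h$-active, then the oriented edge of $P$ that leaves $v$ is descending.*

*Proof* Let $D$ be the digraph consisting of all descending edges of $G$ and the oriented edges of $P$. No arc of $D$ leaves $s$ or $t$.

Consider an outer vertex $w$ with $d(w)<h$. Suppose that $D$ has paths from $w$ to $s$ and from $w$ to $t$ that share only $w$. Together they use each ascending edge of $P$ at most once, and they use no other ascending edge. By (2) and (3) they form a simple s-t-path of length at most $2d(w)+2\alpha<1$ through $w$, which is impossible.

Hence some vertex $g\ne w$ lies on all paths from $w$ to $\{s,t\}$ in $D$. It is a gate of $w$, so $d(g)<d(w)$. If $g$ is outer, we repeat the argument with $g$ in place of $w$. We may therefore assume that $g$ lies in $H$.

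Now let $w$ be a vertex that makes $v$ active, and choose $g$ as above. Then $d(g)\le d(g(w))<d(v)$, so the route from $w$ to $v$ avoids $g$. It follows that

$$\text{every walk from } v \text{ to } \{s,t\} \text{ in } D \text{ contains } g.\tag{4}$$

Let $A$ be the half of $P$ that contains $v$, and let $B$ be the other half. By (4), $g$ lies on $A$ after $v$, and there is a route $Q$ from $v$ to $g$. This route avoids $B$, because otherwise we could follow $Q$ to $B$ and then $B$ to its end without meeting $g$.

Suppose that $A$ leaves $v$ by an ascending edge. Then $Q$ is strictly shorter than $A[v,g]$. Replace $A[v,g]$ by $Q$ and remove cycles from the resulting walk. We obtain a path with the same ends as $A$ that is shorter than $A$ and meets $B$ only in $c$. Together with $B$ it forms a short path through $c$, a contradiction. □

Let $\sigma_s$ and $\sigma_t$ be the neighbors of $c$ on the halves that lead to $s$ and $t$. Put $z_s:=z_h(\sigma_s)$ and $z_t:=z_h(\sigma_t)$.

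**Proposition 4.5** *Let $P$ be a tight path not contained in $H$.*

(i) *The half from $c$ to $s$ consists of the descending edge $c\sigma_s$, a route from $\sigma_s$ to $z_s$, and a path in $H$ from $z_s$ to $s$. The same holds for $t$. In particular, the peak is unique.*

(ii) *If the two routes are replaced by arbitrary routes with the same ends, the result is a tight simple s-t-path with peak $c$.*

*Proof* (i) The edge from $c$ to $\sigma_s$ is descending. This follows from the choice of $c$ if $\sigma_s$ is outer, and from Lemma 4.1(i) otherwise. By Lemma 4.4 the half keeps descending until it reaches a vertex that is not $h$-active, and this vertex is $z_s$. Since $d(z_s)<h$, it is not outer. By Lemma 4.1 the rest of the half lies in $H$.

(ii) The length does not change. As $P$ is simple, $z_s\ne z_t$. The function $z_h$ equals $z_s$ on the first new route and $z_t$ on the second, so the two routes are disjoint. They avoid $c$, since $d<h$ on them.

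Suppose that a vertex $v\notin\{z_s,z_t\}$ of a new route lies on $P[z_s,s]$ or on $P[z_t,t]$. It is $h$-active, so by Lemma 4.4 that subpath descends from $v$ to $z_h(v)\in\{z_s,z_t\}$. Then $P$ visits this vertex twice, a contradiction. So the new path is simple, and all its outer vertices other than $c$ have $d<h$. □

We call $P[z_s,s]$ and $P[z_t,t]$ the *tails* of $P$. The two routes in (i), without their last vertices $z_s$ and $z_t$, are the *slopes* of $P$. A slope consists of $h$-active vertices and may be empty. A tight path that is contained in $H$ is regarded as a single tail.

## 5 Approximating the integral max-1FP

Let $x$ be a one-flow that fits $\ell$, and let $\mathcal T$ be the set of tight paths with $x_P>0$. Thus $|x|=N+x(\mathcal T)$. In this section we prove the following rounding theorem.

**Theorem 5.1** *Given $x$, $\ell$, and an integer $k\ge0$, one can deterministically compute in polynomial time a family of pairwise distinct simple s-t-paths that uses each vertex $v\in U$ at most $u(v)+2k$ times. It consists of the $N$ short paths and at least*

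$$\frac{x(\mathcal T)}{7}-12.7\,e^{-k}N$$

*tight paths.*

The short paths belong to the support of $x$, so all objects from Sect. 4 can be computed in polynomial time. We will accept some paths of $\mathcal T$ and reroute parts of their slopes. Section 5.1 keeps these paths distinct, Sect. 5.2 finds the new routes, and Sect. 5.3 controls the tails.

### 5.1 Keeping paths distinct

To each tight path not contained in $H$ we assign a *word*. Its first letter records $c$, $\sigma_s$, $\sigma_t$, and the two tails. The further letters are, in this order,

$$c,\quad\text{the vertices of the slope towards } s,\quad z_s,\quad\text{the vertices of the slope towards } t,\quad z_t .$$

Slopes are listed in descending order. The word determines the path. No word is a proper prefix of another one, because $z_t$ is determined by the first letter and occurs only at the end.

The *weight* $x(W)$ of a nonempty prefix $W$ is the total flow on the paths in $\mathcal T$ whose word begins with $W$. We call $W$ *heavy* if $x(W)>1$. A complete word is not heavy. So the word of every path in $\mathcal T$ that is not contained in $H$ has a shortest nonempty prefix that is not heavy. We call it the *key* of the path. No key is a proper prefix of another key. The set $\mathcal A\subseteq\mathcal T$ of accepted paths will satisfy the following condition.

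**(A)** Each heavy prefix $W$ belongs to at most $\lfloor x(W)\rfloor$ accepted paths, and each key belongs to at most one.

The peak or a slope vertex of $P$ is *reserved* if the prefix that ends with it is heavy. The other vertices among the peak and the slopes form at most three *pieces* of $P$: the peak itself, and a nonempty final part of each slope. A piece inherits the height of $P$. Paths in $H$ have no pieces.

To *reroute* $P$ means to replace each slope piece by a route that has the same first vertex and leads to the same tail.

**Observation 5.2** *If paths satisfying (A) are rerouted arbitrarily, the resulting paths are simple, tight, and pairwise distinct.*

*Proof* They are simple and tight by Proposition 4.5. Rerouting preserves the first letter, all reserved vertices, and the first vertex of every piece. The new word therefore begins with the old key. Paths in $H$ are not changed, and all other paths keep their outer peak. □

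### 5.2 Routing the pieces

Let $p(v)$ be the total flow on the paths in $\mathcal T$ that contain $v$ in a piece. We form an acyclic network. For every vertex $v$ it has a *vertex arc* $(v^-,v^+)$ of capacity $\lceil p(v)\rceil$. For every descending edge from $v$ to $w$ it has an arc $(v^+,w^-)$ of infinite capacity.

A slope piece of height $h$ with first vertex $v$ becomes a request from $v^-$ to $z_h(v)^-$. A peak piece $c$ becomes a request from $c^-$ to $c^+$. Our second condition is the following.

**(B)** Each piece of each accepted path can be assigned a path from its source to its sink such that together these paths obey the capacities of the network.

By Lemma 4.3 the sink of each request lies on every maximal directed path from its source. This reduces (B) to a single-commodity problem.

**Lemma 5.3** *Consider requests with nonnegative amounts in an acyclic network with integral capacities, where the sink of each request lies on every maximal directed path from its source. Suppose there is a feasible flow whose net outflow at each node equals the total amount starting there minus the total amount ending there. Then all requests can be routed simultaneously from their sources to their own sinks. If the amounts are integral, this can be done integrally.*

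*Proof* If the amounts are integral, we may take the flow to be integral. Scan the nodes in topological order and move the requests forward along the flow.

When a node is scanned, every request that ends there has arrived completely. Otherwise a part of it would have passed the node, and its path would extend to a maximal path that avoids its sink. Remove these requests. By flow conservation, the remaining amount at the node equals the outflow. Distribute it arbitrarily over the outgoing arcs according to the flow, in whole units in the integral case. □

Hence (B) can be tested by one maximum flow computation.

We process the paths of $\mathcal T$ one by one, first those in $H$ and then the others in order of nondecreasing height. A path is *eligible* if, at its turn, adding it to the accepted paths preserves (A) and (B). Only eligible paths are accepted. Let $\mathcal E$ be the set of eligible paths, and let $\mathcal A$ be the set of accepted paths at the end.

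**Lemma 5.4** *No matter which eligible paths are accepted, $x(\mathcal T\setminus\mathcal E)\le5|\mathcal A|$.*

*Proof* A path that would violate (A) has a prefix whose bound in (A) is attained at the end. Choose the shortest such prefix for each of these paths. None of the chosen prefixes is a proper prefix of another one, and the weight of each is at most twice its bound. So these paths carry flow at most $2|\mathcal A|$.

It remains to show that the paths that would violate (B) carry flow at most $3|\mathcal A|$. Call a piece *pending* if its path has not been decided yet. For the analysis we maintain a feasible fractional routing that sends one unit for every accepted piece and some amount for every pending piece. Initially each piece of $P$ sends $x_P$ along itself.

Let $P$ be the current path, with height $h$. We assign a *zone* to each of its pieces. The zone of a peak piece $c$ is the arc $(c^-,c^+)$, with sink $c^+$. The zone of a slope piece with sink $z^-$ is the subnetwork induced by $z^-$ and the nodes $v^-,v^+$ of all $h$-active vertices $v$ with $z_h(v)=z$. The zones of the pieces of $P$ share no vertex arc. Each zone $Z$ has two properties.

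1. *For an accepted piece, either all paths from its source to its sink lie in $Z$, or none of them uses a vertex arc of $Z$.* This is clear for a peak piece. An accepted slope piece has height at most $h$. So all vertex arcs it can use belong to $h$-active vertices with the same value of $z_h$, and none belongs to the peak of $P$.

2. *If a path of a pending piece uses a vertex arc of $Z$, then it continues inside $Z$ to the sink of $Z$.* This is clear if $Z$ is a single arc. Otherwise, note that pending pieces have height at least $h$. So a pending peak is not $h$-active, and a pending slope piece cannot end at an $h$-active vertex.

Call a vector of supplies on the nodes of $Z$ other than its sink *admissible* if it can be sent to the sink within $Z$, simultaneously with the accepted pieces that lie in $Z$. Fix an integral routing of these pieces. By Lemma 5.3, the admissible vectors are exactly those that can be sent to the sink in its residual network. They therefore form an integral polymatroid (Megiddo 1974). By properties 1 and 2, the amounts with which the pending pieces enter $Z$, or start in it, form an admissible vector.

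Let $\chi$ be the unit vector at the source of the piece of $P$ whose zone is $Z$. If this piece still sends a positive amount, then $\chi$ is admissible by integrality. If this holds for all pieces of $P$, we can route them zone by zone, and $P$ does not violate (B). Consequently,

$$\text{if } P \text{ would violate (B), then one of its pieces has lost its entire amount } x_P.\tag{5}$$

If $P$ is not accepted, we remove its pieces from the routing.

If $P$ is accepted, we treat its pieces one after the other. For each of them $\chi$ is admissible, by (B). Let $b$ be the admissible vector given by the other pending pieces in $Z$. In a polymatroid, all maximal vectors below $b+\chi$ have the same sum. Hence there is $b'$ with $0\le b'\le b$ and $\|b-b'\|_1\le1$ such that $b'+\chi$ is admissible.

Cancel path flows of pending pieces of total amount $\|b-b'\|_1$, so that $b$ becomes $b'$. Then reroute inside $Z$, sending one unit for the new piece. The remaining path flows of pending pieces enter and leave $Z$ at the same nodes as before, so the routing stays feasible.

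Thus pending pieces lose at most three units for each accepted path. Together with (5) this proves the lemma. □

### 5.3 Sampling

Every segment of $H$ with interior vertices defines two *chains*, namely its interior vertices listed from either end. Every branch vertex other than $s$ and $t$ is a chain by itself. By Lemma 4.2 there are at most $8N$ chains.

A tail is a simple path in $H$ that ends in $s$ or $t$. If it meets the interior of a segment, the intersection is therefore an initial part of one of the two chains, and we assign it to this chain. If the tail contains the whole interior, we choose one of the two chains arbitrarily. The branch vertices of a tail other than $s,t$ are assigned to their own chains. The tails of a path are disjoint, so each path has at most one part assigned to a given chain.

For a vertex $v$ of a chain $C$, let $\mathcal T(C,v)$ be the set of paths in $\mathcal T$ whose part assigned to $C$ contains $v$. For fixed $C$ these sets are nested.

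The algorithm is as follows.

1. Mark each $P\in\mathcal T$ independently with probability $x_P/2$.
2. Process $\mathcal T$ in the order of Sect. 5.2, and accept every path that is marked and eligible.
3. Let $X(C,v)$ be the number of marked paths in $\mathcal T(C,v)$, and put
$$Y_C:=\max\Bigl\{0,\ \max_{v\in C}\bigl(X(C,v)-\lfloor x(\mathcal T(C,v))\rfloor-k\bigr)\Bigr\}.$$
For every chain $C$, discard the $Y_C$ accepted paths with the longest parts assigned to $C$, or all accepted paths with such a part if there are fewer.
4. Reroute the remaining accepted paths according to (B). Output them together with all short paths.

*Proof of Theorem 5.1* By Observation 5.2 the output paths are simple and pairwise distinct.

Consider a vertex $v\in U$. A path of $\mathcal T$ through $v$ contains it as a reserved vertex, in a piece, or in a tail. So the flow of $\mathcal T$ through $v$ is

$$L:=\sum_W x(W)+p(v)+\sum_{C\ni v}x(\mathcal T(C,v)),$$

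where $W$ ranges over the heavy prefixes that end with $v$ as a peak or slope vertex. By (A), (B), and Step 3, the number of tight output paths through $v$ is at most

$$\sum_W\lfloor x(W)\rfloor+\lceil p(v)\rceil+\sum_{C\ni v}\bigl(\lfloor x(\mathcal T(C,v))\rfloor+k\bigr)\le\lceil L\rceil+2k .$$

Here we use that only one term is rounded up and that $v$ lies in at most two chains. The number of short paths through $v$ is an integer that is at most $u(v)-L$. So the total load is at most $u(v)+2k$.

Next we bound $\mathbb E[Y_C]$. List the paths $P_1,P_2,\dots$ with a part assigned to $C$ by nonincreasing length of this part. Let $\xi_i$ indicate whether $P_i$ is marked, and put $S_j:=\sum_{i\le j}(\xi_i-x_{P_i})$. Since

$$\mathbb E\bigl[e^{\xi_i-x_{P_i}}\bigr]=\Bigl(1+\frac{e-1}{2}\,x_{P_i}\Bigr)e^{-x_{P_i}}\le1,$$

the sequence $e^{S_j}$ is a nonnegative supermartingale starting at 1. If $Y_C\ge a$ for an integer $a\ge1$, then $S_j>k+a-1$ for some $j$. By the maximal inequality this has probability at most $e^{-(k+a-1)}$. Summing over $a$ and over all chains gives

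$$\mathbb E\Bigl[\sum_CY_C\Bigr]\le8N\cdot\frac{e}{e-1}\,e^{-k}\le12.7\,e^{-k}N .\tag{6}$$

Let $R:=|\mathcal A|-x(\mathcal E)/2$. Whether a path is eligible depends only on the marks of earlier paths, so $\mathbb E[R]=0$. By Lemma 5.4 we have $|\mathcal A|\ge R+(x(\mathcal T)-5|\mathcal A|)/2$, that is, $|\mathcal A|\ge(x(\mathcal T)+2R)/7$. The number of tight output paths is therefore at least

$$\frac{x(\mathcal T)}7+\Phi,\qquad\text{where}\quad\Phi:=\frac{2R}{7}-\sum_CY_C .$$

By (6), $\mathbb E[\Phi]\ge-12.7\,e^{-k}N$.

Finally we derandomize. Fix the marks in processing order, each time so that the conditional expectation of $\Phi$ does not decrease. The conditional expectation of $R$ is the contribution of the paths processed so far. That of $Y_C$ is computed by dynamic programming along $P_1,P_2,\dots$, where a state consists of the number of marked paths and the current maximum. Both computations take polynomial time. □

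*Proof of Theorem 1.1* Apply Lemma 3.1 with $\eta=1/(1000n)$ and then Theorem 5.1 with $k=0$. The result is an integral one-flow of value at least

$$N+\max\Bigl\{0,\ \frac{|x|-89.9\,N}{7}\Bigr\}.$$

As a function of $N$, this is smallest for $N=|x|/89.9$. So the value is at least $|x|/89.9\ge0.999\,F^*/89.9\ge F^*/90$. The runtime is polynomial in the input size and $F^*$, and the output contains at least $F^*/90$ paths. □

## 6 Congestion and multicommodity one-flows

### 6.1 Routing almost all of the flow

Multiplying all capacities by a constant need not increase the value of a maximum one-flow, because the supply of paths may run out. The next result therefore needs more than a scaling argument.

**Theorem 6.1** *For every instance of the undirected max-1FP with integral capacities and every rational $0<\epsilon<1$, there are at least $(1-\epsilon)F^*$ pairwise distinct simple s-t-paths that use each edge or inner vertex $a$ at most $7u(a)+2\lceil\ln(26/\epsilon)\rceil$ times. They can be computed in time polynomial in the input size, the encoding size of $\epsilon$, and $F^*$.*

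*Proof* Apply Lemma 3.1 to the capacities $7u$, with $\eta=\epsilon/(2n)$. The optimum for these capacities is at most $7F^*$. By (1),

$$7\sum_{v\in U}u(v)y_v\le\sum_{P\text{ short}}\ell(P)+x(\mathcal T).$$

Let $x^*$ be a maximum one-flow for the original capacities. Then

$$F^*=\sum_Px^*_P\bigl(1-\ell(P)+y(P)+\eta|P|\bigr)\le\sum_{P\text{ short}}(1-\ell(P))+\sum_{v\in U}u(v)y_v+\frac{\epsilon}{2}F^*\le N+\frac{x(\mathcal T)}7+\frac\epsilon2F^* .$$

Apply Theorem 5.1 with capacities $7u$ and $k=\lceil\ln(26/\epsilon)\rceil$. If $N\ge F^*$, the short paths alone suffice. Otherwise the number of output paths is at least $N+x(\mathcal T)/7-\epsilon N/2\ge(1-\epsilon)F^*$. □

Taking $\epsilon=1/(2F^*)$ shows that there always exist $\lfloor F^*\rfloor$ distinct simple paths with loads at most $7u+O(1+\log F^*)$.

### 6.2 All pairs of terminals

Let $T$ be a set of at least two terminals in an undirected network with integral edge and vertex capacities. Replace $\mathcal P$ by the set of simple paths that join two different terminals, where a path is identified with its reverse.

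**Corollary 6.2** *This multicommodity one-flow problem has integrality gap at most 180. Its integral version has a deterministic 180-approximation algorithm with runtime polynomial in input plus output size.*

*Proof* Label the terminals by distinct vectors in $\mathbb F_2^{\,j}$, where $j=\lceil\log_2|T|\rceil$. Each of the fewer than $2|T|$ linear forms splits $T$ into two classes, and each pair of terminals is separated by half of the forms. So for some form, the paths between the two classes carry at least half of an optimal fractional solution.

Join a new vertex $s$ to one class and a new vertex $t$ to the other by uncapacitated edges. The simple s-t-paths correspond bijectively to the simple paths with one end in each class. Apply Theorem 1.1 for every form with two nonempty classes and return the best result. □
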